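# Expenditure Caps When Every District Responds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valenzuela-Stookey (2020) shows that capping school spending in a group of competing districts can benefit all districts, provided spending elsewhere is held fixed. I remove this proviso in a smooth version of the same model with owner-occupied homes. I start from an interior pure equilibrium in which every district competes for residents with some other district that is to be capped. If districts' weights on school quality exceed explicit thresholds, spending choices are strategic substitutes. Caps on the group, together with ceilings slightly above current spending elsewhere, then give every district a strictly dominant strategy. All districts strictly gain, and all those outside the group choose better schools. With logarithmic utility and a common weight, this holds across all such economies if and only if the weight exceeds one half and income has a nondecreasing hazard rate. At a regular status quo, if outsiders' responses also satisfy an explicit bound, the same gains arise in an equilibrium without ceilings. Absent such a bound, caps without ceilings can hurt every capped district.

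&nbsp;

Where schools are financed by local property taxes, a state that wants better schools in poor districts usually has to take something from rich ones. Valenzuela-Stookey (2020), henceforth VS, proposes a way to avoid this conflict. Districts spend partly to draw wealthy home buyers away from one another. A cap on several rich districts can therefore benefit them while sending wealthier buyers to the rest. The central result of VS (Proposition 7) states that suitable caps on a set $Z$ of districts make the members of $Z$ strictly better off and no district worse off, *holding fixed the spending of districts outside $Z$*.

The qualification matters, because the purpose of the policy is to change what these outsiders spend. Will they choose to spend more? If they do, will the capped districts still gain? I show that either answer can be no, and give conditions under which both are yes.

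To see the difficulty, suppose districts $A$ and $B$ are capped and district $C$ is not. Home values in $C$ rise, which makes its owners more willing to pay for schools. But the caps also change the rate at which better schools raise home values in $C$, and this effect can go either way. If $C$ does spend more, it takes buyers from $A$ and $B$, and their loss is of the same order as their gain from the caps. The key step in this paper is a global bound on how fast a district's windfall from others' cuts can shrink as its own schools improve.

As in VS, homes are owner-occupied, the reform covers one period, and welfare means the objectives of district governments. I assume smooth primitives and an interior pure-strategy status quo.

The main result, Theorem 1, assumes that every district has a rival in $Z$ and puts enough weight on schools. Take any cut, of any size, that benefits $Z$ when outsiders are frozen. It can be turned into a policy under which all districts have strictly dominant strategies, all strictly gain, and all outsiders choose better schools. The policy gives outsiders ceilings slightly above their current spending. It needs no transfers, no spending floors and no concavity of district payoffs in spending. Theorem 2 dispenses with the ceilings when the status quo is regular and outsiders' responses are moderate.

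Two counterexamples show that restrictions of this kind are needed. In the first, every cap on $A$ and $B$ hurts both once $C$ is free to respond. The second shows that the conditions on preferences and incomes are exact under logarithmic utility. I also study transfers and the welfare of new arrivals.

*Tax and expenditure limits*

The model, the over-taxation mechanism and the proposal to cap rich districts are due to VS. That paper also suggests, without proof, that outsiders may need ceilings above their current spending and that transfers could spread tax relief to all districts. Theorem 1(i) and Proposition 5 formalize these suggestions. Fernández and Rogerson (1996) evaluate school finance reforms when spending is chosen after households locate. Nechyba (1997) studies state intervention as a form of collusion among localities, and Calabrese and Epple (2010) study voting over tax limits. I know of no earlier result that signs outsiders' responses in the VS model.

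*Assignment models of housing*

The price equation below is of the kind familiar from assignment models with income effects; see Määttänen and Terviö (2014). What is new here is the estimate of cross effects in Proposition 1.

*Restraint by a subset of players*

Salant, Switzer and Reynolds (1983) and Gaudet and Salant (1991) show that a group of firms can lose by contracting when outsiders expand. Theorem 2 and Proposition 3 reflect the same force. The ordinal notion of strategic substitutes that I use is based on the single crossing property of Milgrom and Shannon (1994).

Section 1 sets out the model, Section 2 studies the housing market, and Section 3 contains the policy results. Proofs are in the appendix.

## 1 The model

There are $N$ districts. District $j$ has a mass $n_j>0$ of homes, with $\sum_j n_j=1$. Home quality in $j$ has CDF $Q_j$ and density $f_j$, which is continuous and positive on $[\underline q_j,\bar q_j]$ and zero elsewhere.

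The district chooses school quality $s_j$ from a compact interval $S_j$. This costs $e_j(s_j)$ per home, where $e_j$ is $C^2$, strictly increasing and convex. Choosing or capping quality is thus equivalent to choosing or capping expenditure. Let $S=\prod_j S_j$. Vector inequalities are coordinatewise, and a scalar added to a vector is added to each coordinate.

A home of quality $q$ in district $j$ has *location quality* $q+s_j$. Write
$$\underline\ell_j=\underline q_j+s_j,\qquad \bar\ell_j=\bar q_j+s_j,\qquad \underline\ell=\min_j\underline\ell_j .$$
Let $I$ be the smallest interval containing all feasible location qualities, and let $D$ be its length.

A unit mass of households arrives. Each earns $w$ in each of two periods and can borrow or save at rate $r$. Period utility $u$ is $C^3$ on $(0,\infty)$, with $u'>0>u''$, $u'(0+)=\infty$ and $u'(\infty)=0$. Lifetime income $y=w+w/(1+r)$ has a $C^2$ quantile function $Y$ on $[0,1]$, with $Y'>0$.

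A household that buys at price $p_1$, pays tax $\tau$ and resells at $p_2$ bears the *user cost* $P=p_1+\tau-p_2/(1+r)$. Its payoff at location quality $\ell$ is $\ell+v(y-P)$, where
$$v(c)=\max\{u(c_1)+u(c_2):c_1+c_2/(1+r)=c\}.$$
The function $h=1/v'$ gives the marginal willingness to pay for quality. It is $C^2$, with $h'>0$.

As in VS, subsidized housing fixes the user cost of the worst location at some $P_0$. Assume that $c_0=Y(0)-P_0>0$ and $v(c_0)-D>v(0+)$. The second inequality is automatic when $u$ is unbounded below.

## 2 Housing market equilibrium

Given $s\in S$, location quality has CDF $G(t)=\sum_k n_kQ_k(t-s_k)$. In a housing market equilibrium, households locate optimally and all homes are filled. I ignore null sets, and suppress dependence on $s$ when it is clear.

**Lemma 1.** *The housing market has a unique equilibrium schedule of user costs. A location of quality $t$ is occupied by income $Y(G(t))$ and costs $P(t)$, where*
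$$P'(t)=h(c(t)),\qquad c(t)=Y(G(t))-P(t),\qquad P(\underline\ell)=P_0. \tag{1}$$
*The solution exists on $[\underline\ell,\max I]$, and $c(t)$ stays in the compact interval*
$$\mathcal C=[v^{-1}(v(c_0)-D),\ Y(1)-P_0].$$
*A household with income $y$ obtains*
$$U(y;s)=\max_{t\in[\underline\ell,\max I]}\ \{t+v(y-P(t;s))\}. \tag{2}$$

Districts will care about the average user cost of their homes,
$$R_j(s)=\int P(q+s_j;s)f_j(q)\,dq .$$

### 2.1 Comparative statics

A price change at one quality is passed on to higher qualities, but income effects dampen it on the way. To describe this, let
$$a(t)=h'(c(t)),\qquad K(t,\ell)=\exp\Big(-\int_t^\ell a\Big),\qquad \mu_j(t)=\int_{\ell\ge t} K(t,\ell)f_j(\ell-s_j)\,d\ell .$$
Thus $\mu_j(t)$ is the effect on $R_j$ of a unit price increase at $t$. Define
$$\psi_j(t)=\mu_j(t)a(t)Y'(G(t)),\qquad E_{jk}=n_k\int\psi_j(q+s_k)f_k(q)\,dq,\qquad H_j=h(c_0)\mu_j(\underline\ell).$$
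The term $E_{jk}$ measures the re-sorting of buyers, and $H_j$ the effect of the outside option. Always $H_j>0$ and $E_{jk}\ge0$, and $E_{jk}>0$ exactly when $\underline\ell_k<\bar\ell_j$. Write $\partial_k$ for differentiation in $s_k$.

**Lemma 2.**

*(a) If $\hat s\le s$, then $P(\ell;\hat s)\ge P(\ell;s)$ for all $\ell\ge\underline\ell(s)$. The inequality is strict if $\hat s_k<s_k$ and $\ell>\underline q_k+\hat s_k$ for some $k$.*

*(b) $R_j$ is Lipschitz, and $E_{jk}$ and $H_j$ are continuous. The one-sided partial derivatives of $R_j$ are*
$$-\partial_kR_j=E_{jk}+\iota_kH_j\quad(k\ne j),\qquad \partial_jR_j=\sum_{k\ne j}E_{jk}+(1-\iota_j)H_j, \tag{3}$$
*where $\iota_k\in\{0,1\}$ is the corresponding one-sided derivative $\partial_k\underline\ell$.*

*(c) Near an interior profile at which only one district attains $\underline\ell$, both $R_j$ and $\partial_jR_j$ are $C^1$.*

Part (a) is the externality identified by VS. To predict responses, we need to know how it varies with a district's own choice.

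Let $\bar h$, $\bar a$ and $\bar b$ be the maxima of $h$, $h'$ and $|h''|/h'$ on $\mathcal C$, and let $\bar f_j=\max f_j$. Set
$$M_j=\max\{\bar h,\ n_j\bar f_j\max Y'\},\qquad \chi_j=\sup_{0\le p<1}\left(\frac{Y''(p)}{Y'(p)}-\frac1{\min\{n_j,1-p\}}\right)^{+},$$
$$\Lambda_j=\bar a+\bar bM_j(1+\bar aD)+n_j\bar f_j\chi_j . \tag{4}$$
The constant $\Lambda_j$ is finite and depends only on primitives.

**Proposition 1.** *Let $\hat s_{-j}\le s_{-j}$, and let*
$$\Delta(\sigma)=R_j(\sigma,\hat s_{-j})-R_j(\sigma,s_{-j})$$
*be district $j$'s windfall when it chooses $\sigma$. Then $\mathrm e^{\Lambda_j\sigma}\Delta(\sigma)$ is nonnegative and nondecreasing on $S_j$.*

The bound is global. In particular, it allows the ranking of districts to change.

## 3 District actions

### 3.1 The game between districts

I study the first-period game in which Proposition 7 of VS is stated. Resale prices are given. VS justifies this through its Lemma 5, by which, under Markov strategies and fixed second-period policies, later play does not depend on first-period actions.

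District $j$ maximizes $\theta_js_j$ plus the average utility of its current owners, where $\theta_j>0$. A weight of one means that it values school quality as a resident does. An owner with other wealth $\tilde w$ consumes
$$\tilde w+p_1=\tilde w+p_2/(1+r)+P-\tau .$$
The district sets a tax bill for each home, subject to raising $e_j(s_j)$ on average. Tax bills do not enter (1), so by concavity of $u$ the best schedule equalizes owners' consumption. Payoffs are therefore
$$\Pi_j(s)=\theta_js_j+u(x_j(s)),\qquad x_j(s)=\omega_j+R_j(s)-e_j(s_j),$$
where $\omega_j$ is the average of $\tilde w+p_2/(1+r)$. Assume $x_j>0$ on $S$. By Lemma 2(a), $\Pi_j$ is nonincreasing in $s_{-j}$.

The left derivative of $\Pi_j$ in $s_j$ is $u'(x_j)g_j$, where
$$g_j(s)=\frac{\theta_j}{u'(x_j(s))}+\partial_j^-R_j(s)-e_j'(s_j).$$
Let $\rho_j>0$ be the minimum of $(1/u')'$ on the compact interval $x_j(S)$. My condition on preferences is the following.

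**(A1)** *$\theta_j\rho_j>\Lambda_j$ for every district $j$.*

For any other primitives, (A1) holds when the weights $\theta_j$ are large enough. It is simplest when $u=\log$, since then $h(c)=c/2$, $\bar a=1/2$, $\bar b=0$ and $\rho_j=1$.

The hazard rate of income at quantile $p$ is $1/((1-p)Y'(p))$. It is nondecreasing exactly when $Y''/Y'\le1/(1-p)$, in which case $\chi_j=0$. **With logarithmic utility and a nondecreasing hazard rate, (A1) says just that $\theta_j>1/2$.** The same is true for any income distribution if districts are small enough that $n_jY''/Y'\le1$ everywhere.

**Lemma 3.** *Assume (A1). Let $\hat s_{-j}\le s_{-j}$, with $\Delta$ as in Proposition 1.*

*(a) Let $\sigma<\sigma'$. If district $j$ weakly prefers $\sigma'$ to $\sigma$ against $s_{-j}$, it also does so against $\hat s_{-j}$. The latter preference is strict if the former is strict or if $\Delta(\sigma')>0$.*

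*(b) For $\sigma>\min S_j$,*
$$g_j(\sigma,\hat s_{-j})-g_j(\sigma,s_{-j})\ge(\theta_j\rho_j-\Lambda_j)\Delta(\sigma).$$

In this sense spending choices are strategic substitutes.

### 3.2 Caps when all districts respond

The *status quo* is a pure Nash equilibrium $s^*$ in the interior of $S$, with payoffs $\Pi_j^*$. I take it as given. Split the districts into two nonempty sets: $Z$, whose spending is to be cut, and the outsiders $L$. In the intended application $Z$ contains the richer districts.

Call $k\neq j$ a *rival* of $j$ if $\underline q_k+s_k^*<\bar q_j+s_j^*$, so that some location in $k$ is worse than some location in $j$.

**(A2)** *Every district has a rival in $Z$.*

For members of $Z$, this is the condition under which VS finds over-taxation (its Proposition 6). For outsiders, it ensures that a cut in $Z$ reaches their home values.

A *profitable cut* is a vector $z\in\prod_{j\in Z}S_j$ such that $z_j<s_j^*$ and $\Pi_j(z,s_L^*)>\Pi_j^*$ for every $j\in Z$. This is the property that Proposition 7 of VS asserts of its caps.

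**Lemma 4.** *At the status quo only one district attains $\underline\ell$. If every member of $Z$ has a rival in $Z$, then for each strictly positive $\alpha\in\mathbb R^Z$, the vector $s_Z^*-\delta\alpha$ is a profitable cut for all small $\delta>0$.*

Under *caps* $\bar s$, each district may choose any $s_j\in S_j$ with $s_j\le\bar s_j$. I call a cap above the status quo a *ceiling*.

**Theorem 1.** *Assume (A2), and let $z$ be any profitable cut. For all sufficiently small $\eta>0$ the following hold.*

*(i) Under the caps $(z,s_L^*+\eta)$, every district is strictly better off than at the status quo in every equilibrium, pure or mixed.*

*(ii) If (A1) also holds, there are caps $\bar s$ with $\bar s_Z\le z$ and $\bar s_L=s_L^*+\eta$ under which choosing $\bar s_j$ is strictly dominant for every district $j$. In the resulting unique equilibrium, every outsider has strictly better schools, every member of $Z$ levies strictly less tax, and*
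$$\Pi_j(\bar s)\ \ge\ \Pi_j(z,s_L^*+\eta)\ >\ \Pi_j^*\qquad\text{for all }j.$$

Part (i) is elementary. Part (ii) establishes that outsiders actually choose the better schools that the policy is meant to bring about. They remain free to spend less, and decline to do so whatever the other districts choose.

The increase $\eta$ may be small. The next result shows that, for a target of any size, only one vector of caps needs to be examined.

**Proposition 2.** *Assume (A1) and fix a target $s_L$. Suppose some caps admit a pure equilibrium $(z,s_L)$, with $z\le s_Z^*$, in which no district is worse off than at the status quo. Then the set*
$$\mathcal A=\{z'\le s_Z^*:\ \Pi_j(z',s_L)\ge\Pi_j^*\text{ for all }j\in Z\}$$
*has a least element $\underline z$. Under the caps $(\underline z,s_L)$, each district's cap is a best response to every permitted choice of the others. At $(\underline z,s_L)$ no district is worse off than at the status quo, and each outsider does at least as well as at $(z,s_L)$.*

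### 3.3 Outsiders without ceilings

Now leave the outsiders entirely unregulated. By Lemmas 2(c) and 4, each $g_j$ is $C^1$ near $s^*$. For $k\ne j$ define
$$X_{jk}=-\partial_kR_j(s^*),\qquad W_{jk}=-\partial_kg_j(s^*),\qquad d_j=-\partial_jg_j(s^*).$$
A cut by $k$ raises $j$'s home values at rate $X_{jk}$ and its incentive to spend at rate $W_{jk}$. For a set $J$ of districts, let $X_{jJ}$ and $W_{jJ}$ be the sums over $k\in J\setminus\{j\}$.

Call the status quo *regular* if, for every $j$, the choice $s_j^*$ is the unique best response and $d_j>0$. Measure outsiders' responsiveness by
$$\beta=\max_{j\in L}\ W_{jZ}/d_j .$$

**Theorem 2.** *Assume (A1), (A2) and a regular status quo. Suppose that*
$$\beta X_{jL}<X_{jZ}\quad\text{and}\quad\beta W_{jL}<W_{jZ}\qquad\text{for every district }j. \tag{5}$$
*For all small $\delta>0$, the game with caps $s_Z^*-\delta$ on $Z$ alone has a pure equilibrium in which the caps bind, every outsider has strictly better schools, and every district is strictly better off.*

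Under (A1) and (A2), both right-hand sides in (5) are positive, by Lemmas 2(b) and 3(b). The curvature $e_j''(s_j^*)$ enters $d_j$ additively and does not enter $X$ or $W$. Other things equal, (5) therefore holds when outsiders' returns to spending diminish fast enough. Freezing the outsiders corresponds to the limit $\beta=0$.

Without some such restriction, the welfare conclusion of VS can be reversed.

**Proposition 3.** *There is an economy with districts $A,B,C$, logarithmic utility, uniform incomes and a regular status quo satisfying (A1) and (A2) for $Z=\{A,B\}$, with the following property. District $C$ has the worst schools. If it is unregulated, then under any caps $\bar s_Z\le s_Z^*$ with $\bar s_Z\ne s_Z^*$, equilibria exist and both $A$ and $B$ are strictly worse off in all of them.*

Theorem 1 applies to this economy. There, a ceiling on $C$ makes the difference between a policy that all districts support and one that both capped districts oppose.

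### 3.4 Importance of the income distribution

One might expect higher home values always to make outsiders spend more. They do not.

**Proposition 4.** *Let $u=\log$, and fix an income distribution and a common weight $\theta>0$. Suppose that $\theta\le1/2$, or that the hazard rate of income fails to be nondecreasing. Then there is a three-district economy, with a regular status quo satisfying (A2) for $Z=\{A,B\}$, in which $C$ strictly prefers $s_C^*$ to every higher choice whenever $s_Z\le s_Z^*$.*

The outsider in these examples need not be the poorest district, just as Theorem 1 does not require it to be. Combining the two results gives an exact characterization.

**Corollary 1.** *Let $u=\log$, and fix an income distribution and a common weight $\theta$. The conclusion of Theorem 1(ii) holds for every economy with these primitives, every status quo and every $Z$ satisfying (A2) if and only if $\theta>1/2$ and the hazard rate of income is nondecreasing.*

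### 3.5 Transfers

An outsider whose best location is strictly worse than every location in $Z$ gains nothing directly from a small cut, since (1) is solved from the bottom up. Transfers can reach such districts. Let $T_j$ be a lump-sum transfer per home, so that district $j$ levies $e_j(s_j)-T_j$ and its owners consume $x_j+T_j$.

**Proposition 5.** *Assume (A1), and that every member of $Z$ has a rival in $Z$. There are caps and transfers from $Z$ to $L$, with $\sum_jn_jT_j=0$, under which choosing the cap is strictly dominant for every district. All districts strictly gain, all outsiders have strictly better schools, and the property tax levy strictly falls in every district.*

### 3.6 New arrivals

District objectives leave out the incoming households. Some of them can share in the gains, but not all.

**Proposition 6.**

*(a) Suppose $s_Z\le s_Z^*$ and $s_j>s_j^*$ for all $j\in L$. Every new arrival whose status quo location quality is below $\min_{k\in Z}(\underline q_k+s_k)$ is strictly better off at $s$.*

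*(b) Let $s$ be any profile, without transfers, at which some district has $s_j<s_j^*$ and $\Pi_j(s)\ge\Pi_j^*$. Then a positive mass of new arrivals is strictly worse off at $s$.*

By part (b), Theorems 1 and 2 cannot be strengthened to cover all incoming households.

## 4 Conclusion

Caps on competing districts can improve schools elsewhere and benefit every district even after all of them re-optimize. Under (A1) and (A2), caps combined with ceilings achieve this in strictly dominant strategies. At a regular status quo with moderate responses, caps alone achieve it in an equilibrium. The counterexamples identify two ways in which the policy can fail: outsiders may not raise spending at all, or they may raise it enough to undo the gains of the capped districts. Permanent caps and rental housing are not covered here.

## Appendix: Omitted proofs

**Lemma 1**

*Proof.* The right side of (1) is continuous in $t$ and locally Lipschitz in $P$, so there is a unique local solution. Along it $P$ rises, so $c\le Y(1)-P_0$. Also, almost everywhere,
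$$\tfrac{d}{dt}v(c)=v'(c)Y'(G)G'-1\ge-1 .$$
Hence $c$ stays in $\mathcal C$, and the solution extends to $\max I$.

The derivative of $t+v(y-P(t))$ is $1-v'(y-P(t))/v'(c(t))$, which has the sign of $y-Y(G(t))$. The maximizers in (2) are therefore the $t$ with $Y(G(t))=y$. They include an available quality, and the resulting assignment fills all homes. This proves existence and (2).

Conversely, in any equilibrium equal qualities have equal costs, and better locations cost more. For $P_1<P_2$, the loss $v(y-P_1)-v(y-P_2)$ is strictly decreasing in $y$. So the assignment is monotone, and quality $t$ goes to income $Y(G(t))$.

Take available qualities $t_1<t_2$, with occupants $y_1,y_2$ and costs $P_1,P_2$. Optimality gives
$$v(y_2-P_1)-v(y_2-P_2)\ \le\ t_2-t_1\ \le\ v(y_1-P_1)-v(y_1-P_2).$$
The first inequality makes costs Lipschitz in quality. Within an interval of available qualities, letting $t_2-t_1\to0$ gives (1). At the two ends of a gap $y_1=y_2$, so both inequalities are equalities. This is (1) integrated across the gap, where $G$ is constant. ∎

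**Lemma 2**

*Proof.* (a) Use hats for objects at $\hat s$, and put $\Gamma=\hat P-P$ on $[\underline\ell,\max I]$, where $\underline\ell=\underline\ell(s)$. Then
$$\Gamma'=\tilde a\,[Y(\hat G)-Y(G)-\Gamma],\qquad \tilde a=\int_0^1h'(c+\lambda(\hat c-c))\,d\lambda>0 .$$
With $\tilde K(t,\ell)=\exp(-\int_t^\ell\tilde a)$, the solution is
$$\Gamma(\ell)=\tilde K(\underline\ell,\ell)\int_{\underline\ell(\hat s)}^{\underline\ell}h(\hat c(t))\,dt+\int_{\underline\ell}^{\ell}\tilde K(t,\ell)\tilde a(t)\,[Y(\hat G(t))-Y(G(t))]\,dt. \tag{6}$$
Both terms are nonnegative. Under the condition for strictness, either $\underline\ell(\hat s)<\underline\ell$ and the first term is positive, or $\underline\ell\le\underline q_k+\hat s_k<\ell$. In the latter case $\hat G>G$ just to the right of $\underline q_k+\hat s_k$, so the second term is positive.

(b) Extend $P$ by $P_0$ below $\underline\ell$. By (6), $P$ is Lipschitz in $s$ on ordered pairs, uniformly in $\ell$. Passing through the coordinatewise minimum extends this to all pairs. Since $P'\le\bar h$, the function $P$ is jointly Lipschitz. Hence $R_j$ is Lipschitz, and $E_{jk}$ and $H_j$ are continuous.

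Apply (6) to two profiles differing by $\varepsilon$ in coordinate $k$, and divide by $\varepsilon$. For $\ell>\underline\ell$, dominated convergence gives the one-sided derivative
$$-\partial_kP(\ell)=\iota_kh(c_0)K(\underline\ell,\ell)+\pi_k(\ell),$$
where
$$\pi_k(\ell)=n_k\int_{\underline\ell}^\ell K(t,\ell)a(t)Y'(G(t))f_k(t-s_k)\,dt .$$
Differentiating (1) gives $P''=a(Y'(G)G'-P')$ almost everywhere, so
$$P'(\ell)=h(c_0)K(\underline\ell,\ell)+\sum_k\pi_k(\ell).$$
In particular,
$$0\le-\partial_kP\le\bar h. \tag{7}$$
For $k\ne j$, integrate $-\partial_kP$ against $f_j(\ell-s_j)$. For the own derivative, integrate $P'+\partial_jP$. Fubini's theorem gives (3).

(c) The $\iota_k$ are locally constant, so $R_j$ is $C^1$ by (3). The calculation in (b) also gives
$$\partial_jR_j=\int h(c(q+s_j))f_j(q)\,dq-E_{jj}-\iota_jH_j .$$
This expression is unchanged by a common shift of all school qualities. It therefore suffices to fix $s_j$ and show that it is $C^1$ in $s_{-j}$.

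The expression involves $G(t;s)$ and $P(t;s)$ only for $t$ in the fixed interval $[\underline\ell_j,\bar\ell_j]$, because $H_j$ appears only when $\underline\ell=\underline\ell_j$. It is built from them by sums, products, integration over fixed domains, and composition with the $C^1$ functions $h,h',Y,Y'$ and $\exp$.

Both $G(t;\cdot)$ and $P(t;\cdot)$ are uniformly Lipschitz. At any profile in the neighborhood, both are locally $C^1$ for all but finitely many $t$. Dominated convergence then gives existence and continuity of the partial derivatives. ∎

**Proposition 1**

*Proof.* Nonnegativity is Lemma 2(a). The function $\Delta$ is a sum of integrals of $-\partial_kR_j$, $k\ne j$, along a coordinate path from $\hat s_{-j}$ to $s_{-j}$. By (3), it suffices to fix the other districts' choices and show that $\mathrm e^{\Lambda_j\sigma}E_{jk}$ and $\mathrm e^{\Lambda_j\sigma}\iota_kH_j$ are nondecreasing in $\sigma=s_j$. Use left derivatives in $s_k$.

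Fix $t\ge\underline\ell_k$, so that $t\ge\underline\ell$ for every $\sigma$. The functions $c(t)$, $\mu_j(t)$ and $\psi_j(t)$ are Lipschitz in $\sigma$, and the derivative bounds below hold almost everywhere.

*Step 1: consumption.* For $t'>\underline\ell_k$,
$$\partial_\sigma c(t')=-\partial_jP(t')-n_jY'(G(t'))f_j(t'-\sigma).$$
By (7) this is a difference of two numbers in $[0,M_j]$. So $c(t')$ is $M_j$-Lipschitz in $\sigma$, and by continuity this also holds at $t'=\underline\ell_k$. Hence $\log a(t')$ has Lipschitz constant $\bar bM_j$, and $a(t')$ has Lipschitz constant $\bar a\bar bM_j$.

*Step 2: pass-through.* Write
$$\mu_j(t)=\int_{q\ge t-\sigma}K(t,q+\sigma)f_j(q)\,dq .$$
By Step 1, $\log K(t,q+\sigma)$ has Lipschitz constant $\lambda=\bar a+\bar a\bar bM_jD$ in $\sigma$. Since $K(t,t)=1$, the moving limit of integration contributes $f_j(t-\sigma)$. Thus
$$\partial_\sigma\mu_j(t)\ge f_j(t-\sigma)-\lambda\mu_j(t). \tag{8}$$

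*Step 3: sorting.* We have $\partial_\sigma G(t)=-n_jf_j(t-\sigma)$. With $Y'$ and $Y''$ evaluated at $G(t)$, the product rule gives
$$\partial_\sigma\psi_j(t)\ \ge\ a(t)Y'f_j(t-\sigma)\Big[1-n_j\mu_j(t)\frac{Y''}{Y'}\Big]-(\lambda+\bar bM_j)\psi_j(t). \tag{9}$$
Because $K\le1$,
$$n_j\mu_j(t)\le n_j(1-Q_j(t-\sigma))\le\min\{n_j,1-G(t)\}.$$
The bracket in (9) is therefore at least $-n_j\mu_j(t)\chi_j$. Hence $\partial_\sigma\psi_j\ge-\Lambda_j\psi_j$. Integrating over the locations of district $k$ shows that $\mathrm e^{\Lambda_j\sigma}E_{jk}$ is nondecreasing.

*Step 4: the outside option.* The left derivative $\iota_k$ equals one exactly when $\underline\ell_k=\underline\ell$. If this holds at some $\sigma$, it holds at all larger $\sigma$. On that range $H_j=h(c_0)\mu_j(\underline\ell_k)$, so $\mathrm e^{\Lambda_j\sigma}H_j$ is positive and nondecreasing by (8). Below that range $\iota_kH_j=0$. ∎

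**Lemma 3**

*Proof.* Drop the subscript on $\theta,\rho,\Lambda$.

(a) Put $\zeta=\sigma'-\sigma$, $x=x_j(\sigma,s_{-j})$ and $x'=x_j(\sigma',s_{-j})$. If $\Delta(\sigma)=0$, the payoff from $\sigma$ is unchanged and both claims are immediate.

Otherwise, for $\xi\in[0,\Delta(\sigma)]$ define
$$J(\xi)=\theta\zeta+u(x'+\mathrm e^{-\Lambda\zeta}\xi)-u(x+\xi).$$
Proposition 1 gives $\Delta(\sigma')\ge\mathrm e^{-\Lambda\zeta}\Delta(\sigma)$. So both arguments of $u$ lie in $x_j(S)$, and the advantage of $\sigma'$ against $\hat s_{-j}$ is at least $J(\Delta(\sigma))$.

On $x_j(S)$ we have $(-\log u')'=(1/u')'\,u'\ge\rho u'$. At a zero of $J$, the utility $u(x+\xi)$ exceeds $u(x'+\mathrm e^{-\Lambda\zeta}\xi)$ by $\theta\zeta$. Integrating between the two consumption levels gives
$$u'(x'+\mathrm e^{-\Lambda\zeta}\xi)\ge\mathrm e^{\rho\theta\zeta}u'(x+\xi).$$
At every zero, therefore,
$$J'(\xi)\ge u'(x+\xi)\big(\mathrm e^{(\rho\theta-\Lambda)\zeta}-1\big)>0 .$$
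Since $J(0)\ge0$, it follows that $J>0$ on $(0,\Delta(\sigma)]$.

(b) The term $\theta/u'(x_j)$ rises by at least $\theta\rho\Delta(\sigma)$. The term $\partial_j^-R_j$ changes by the left derivative of $\Delta$, which is at least $-\Lambda\Delta(\sigma)$. ∎

**Lemma 4**

*Proof.* Suppose $j$ ties with another district for $\underline\ell$. Then $\iota_j$ is one from the left and zero from the right. By (3), the right derivative of $\Pi_j$ in $s_j$ exceeds the left derivative by $u'(x_j)H_j>0$. This is impossible at an interior maximum.

Payoffs are thus $C^1$ near $s^*$, and $\partial_j\Pi_j(s^*)=0$. For $j\in Z$, the derivative of $\Pi_j(s_Z^*-\delta\alpha,s_L^*)$ at $\delta=0$ is
$$u'(x_j)\sum_{k\in Z\setminus\{j\}}\alpha_k(E_{jk}+\iota_kH_j).$$
This is positive because $j$ has a rival in $Z$. ∎

**Theorem 1**

*Proof.* Let $s^\eta=(z,s_L^*+\eta)$. By (A2) and Lemma 2(a), $R_j(s^0)>R_j(s^*)$ for every $j\in L$. Since the cut is profitable, $\Pi_j(s^0)>\Pi_j^*$ for all districts. By continuity, $\Pi_j(s^\eta)>\Pi_j^*$ for all districts when $\eta$ is small.

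(i) Under the caps $s^\eta$, choosing $s_j^\eta$ guarantees district $j$ at least $\Pi_j(s^\eta)$, because its payoff is nonincreasing in the others' choices. It gets at least this much in any equilibrium.

(ii) *Step 1: each outsider's ceiling is its unique best permitted response to $s^\eta_{-j}$.* Fix $j\in L$. Apply Lemma 3 to $s^0_{-j}\le s^*_{-j}$, for which $\Delta(s_j^*)>0$. Since $s^*$ is an equilibrium and $g_j(s^*)=0$, we obtain
$$g_j(s^0)>0,\qquad \Pi_j(\sigma,s^0_{-j})<\Pi_j(s^0)\quad\text{for all }\sigma<s_j^*. \tag{10}$$
For left derivatives, $1-\iota_j$ is the indicator of the open set $\{\underline\ell_j>\underline\ell\}$. So $g_j$ is lower semicontinuous by (3). Choose a small $\varepsilon>0$ such that $g_j>0$ at all feasible profiles within sup-distance $\varepsilon$ of $s^0$.

For $\eta<\varepsilon$, the Lipschitz function $\Pi_j(\cdot,s^\eta_{-j})$ is then strictly increasing on $[s_j^*-\varepsilon,s_j^*+\eta]$. On the compact set of choices $\sigma\le s_j^*-\varepsilon$, the payoff gap in (10) is bounded away from zero. For small $\eta$, these choices are therefore also strictly worse than $s_j^*+\eta$ against $s^\eta_{-j}$.

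*Step 2: the caps.* Put $\bar s_L=s_L^*+\eta$. For $j\in Z$, let $\bar s_j$ be the smallest maximizer of $\Pi_j(\cdot,s^\eta_{-j})$ over choices no greater than $z_j$. Then $\bar s\le s^\eta$. Against $s^\eta_{-j}$, every district $j$ strictly prefers $\bar s_j$ to each lower choice.

*Step 3: dominance and welfare.* Under the caps $\bar s$, any choices of the other districts satisfy $s_{-j}\le s^\eta_{-j}$. By Lemma 3(a), $\bar s_j$ remains strictly better than each lower choice, so it is strictly dominant. Finally,
$$\Pi_j(\bar s)\ge\Pi_j(\bar s_j,s^\eta_{-j})\ge\Pi_j(s^\eta)>\Pi_j^* .$$
Levies fall in $Z$ because $e_j$ is strictly increasing. ∎

**Proposition 2**

*Proof.* The set $\mathcal A$ is compact and contains $z$. It is closed under coordinatewise minima: at the minimum of two members, district $j$ makes the same choice as in one of them and faces weakly lower choices by the others. A member of $\mathcal A$ with the smallest coordinate sum is therefore a least element $\underline z$.

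Consider the profile $(\underline z,s_L)$. If some $j\in Z$ did at least as well by lowering its choice, the lowered vector would lie in $\mathcal A$, a contradiction. Each $j\in L$ weakly prefers $s_j$ to all lower choices at $(z,s_L)$, and $\underline z\le z$. In both cases Lemma 3(a) extends the preference to every permitted choice of the others.

The welfare claims follow from $\underline z\in\mathcal A$ and $\underline z\le z$. ∎

**Theorem 2**

*Proof.* By Lemmas 2(b) and 3(b), all $X_{jk}$ and $W_{jk}$ are nonnegative. Choose $b>\beta$ such that (5) holds with $b$ in place of $\beta$. For $\xi\in[0,b]^L$, let $s(\xi)=(s_Z^*-\delta,s_L^*+\delta\xi)$, and set $\xi_j=-1$ for $j\in Z$. Uniformly in $\xi$,
$$\Pi_j(s(\xi))-\Pi_j^*=\delta\,u'(x_j(s^*))\Big(X_{jZ}-\sum_{k\in L\setminus\{j\}}X_{jk}\xi_k\Big)+o(\delta),$$
$$g_j(s(\xi))=\delta\Big(W_{jZ}-\sum_{k\in L\setminus\{j\}}W_{jk}\xi_k-d_j\xi_j\Big)+o(\delta).$$
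For small $\delta$ these expansions have three consequences.

- Every district strictly gains at every $s(\xi)$.
- For $j\in Z$, we have $g_j(s(\xi))>0$.
- For $j\in L$, the value $g_j(s(\xi))$ is positive when $\xi_j=0$ and negative when $\xi_j=b$.

Map $\xi$ to the projection of $(\xi_j+g_j(s(\xi)))_{j\in L}$ onto $[0,b]^L$. By Brouwer's theorem this map has a fixed point. By the third property, the fixed point lies in $(0,b)^L$ and satisfies $g_j=0$ for all $j\in L$.

It remains to check that these choices are globally optimal. Fix $\varepsilon>0$, independent of $\delta$, such that $\partial_jg_j<0$ for all $j$ within sup-distance $\varepsilon$ of $s^*$. Among permitted choices within $\varepsilon$ of $s_j^*$, the signs of $g_j$ show that $s_j(\xi)$ is optimal.

By uniqueness of best responses at $s^*$ and compactness, all other choices yield less than $\Pi_j^*$ when $\delta$ is small. They are therefore not profitable deviations either. ∎

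**A construction for Propositions 3 and 4**

Let $u=\log$, with common weight $\theta$. Fix the housing stocks, the income distribution, and a profile $s^*$ at which only one district attains $\underline\ell$. Let $S$ be the cube of radius $\varepsilon$ around $s^*$. By Lemma 2(c), for small $\varepsilon$ there is $\kappa>0$ with $\partial_j^2R_j<\kappa$ on $S$ for all $j$. Given numbers $x_j^*>0$, set
$$e_j(\sigma)=\text{constant}+\big(\partial_jR_j(s^*)+\theta x_j^*\big)(\sigma-s_j^*)+\tfrac\kappa2(\sigma-s_j^*)^2, \tag{11}$$
and choose $\omega_j$ so that $x_j(s^*)=x_j^*$. For small $\varepsilon$, each $e_j$ is strictly increasing and each $x_j$ is positive.

Both $x_j$ and $\Pi_j$ are strictly concave in $s_j$. Moreover $g_j=\theta x_j+\partial_jx_j$ vanishes at $s^*$, and $d_j=\theta^2x_j^*-\partial_j^2x_j(s^*)>0$. Thus $s^*$ is a regular status quo.

**Proposition 3**

*Proof.* Let $\theta=1$, $n_j=1/3$, $P_0=0$ and $Y(p)=100+3p$. Let home quality be uniform on $[0,1]$ in each district. Take $s_A^*=s_B^*=3/2$, $s_C^*=1$ and $\varepsilon=1/8$. Then $C$ alone attains $\underline\ell$ throughout $S$, and (A1) and (A2) hold.

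*Prices.* Put $\varphi(\zeta)=(1-\mathrm e^{-\zeta/2})^+$ and $\Phi(\zeta)=\mathbb E\,\varphi(\zeta+q-q')$, where $q,q'$ are independent and uniform on $[0,1]$. Equation (1) is linear, and solving it gives
$$R_j(s)=100\,\mathbb E\,\varphi(q+s_j-s_C)+\sum_k\Phi(s_j-s_k).$$
For $|\zeta|<1$,
$$0<\Phi'(\zeta)\le\tfrac12,\qquad \Phi''(\zeta)=\tfrac12(1-|\zeta|)-\tfrac12\Phi'(\zeta)<\tfrac12 .$$
The first term of $R_j$ is concave in $s_j$ on $S$, so $\partial_j^2R_j<1$.

*Costs.* Use (11) with $\kappa=1$, $x_A^*=x_B^*=100$ and $x_C^*=1$. Then $e_j'\ge7/8$. We have $\partial_CR_C\le1$ and $\partial_AR_A\le51$, and differences in school quality move by at most $1/4$ from their status quo values. Hence
$$x_C\ge1-\tfrac14-\tfrac28-\tfrac1{128}>0,\qquad x_A,x_B\ge100-\tfrac{51}4-\tfrac{151}8-\tfrac1{128}>0 .$$
The construction is therefore valid with $\varepsilon=1/8$. By strict concavity, equilibria exist under any caps, and all of them are pure.

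*The response of $C$.* In an equilibrium under the stated caps, write $s_k=s_k^*-\delta_k$ for $k=A,B$, and $s_C=s_C^*+\xi$. Here $\delta_k\ge0$ and $\delta_A+\delta_B>0$. With $\Psi=\Phi+\Phi'$,
$$g_C=\sum_{k=A,B}\Big[\Psi(-\tfrac12+\xi+\delta_k)-\Psi(-\tfrac12)\Big]-\big(2\Phi'(-\tfrac12)+2\big)\xi-\tfrac12\xi^2 .$$
On $[-\frac34,-\frac14]$ we have $\Psi'=\frac12(1-|\zeta|)+\frac12\Phi'\in[\frac18,\frac58]$. So $g_C\ge(\delta_A+\delta_B)/8$ at $\xi=0$, and $-3<\partial_\xi g_C<0$ throughout. The best response therefore satisfies $\xi\ge(\delta_A+\delta_B)/24$.

*The loss to $A$ and $B$.* On $(0,7/4]$ we have $\varphi'\ge\frac12\mathrm e^{-7/8}>\frac15$. Consequently
$$R_A(s)-R_A(s_A,s^*_{-A})\le\tfrac12\delta_B-20\xi\le-\tfrac13(\delta_A+\delta_B)<0 .$$
Thus $\Pi_A(s)<\Pi_A(s_A,s^*_{-A})\le\Pi_A^*$. The argument for $B$ is symmetric. ∎

**Proposition 4**

*Proof.* Use (11) with $x_j^*=1$, and write $\sigma=s_C$. It suffices to arrange that $\mathrm e^{\theta\sigma}(-\partial_kR_C)$ is nonincreasing in $\sigma$ on $S$ for $k=A,B$. Indeed, for $s_Z\le s_Z^*$,
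$$\exp\Pi_C(\sigma,s_Z)=\exp\Pi_C(\sigma,s_Z^*)+\mathrm e^{\theta\sigma}\big[R_C(\sigma,s_Z)-R_C(\sigma,s_Z^*)\big].$$
The first term is uniquely maximized at $s_C^*$, and the second is then nonincreasing.

*Case 1: $\theta\le1/2$.* Take equal masses, homes uniform on $[0,1]$, and $(s_A^*,s_B^*,s_C^*)=(1,\frac32,3)$. Then (A2) holds. For small $\varepsilon$, every location $t$ in $A$ or $B$ lies below all of $C$. At such $t$, the value $G(t)$ does not depend on $\sigma$, and $\mu_C(t)$ is proportional to $\mathrm e^{-\sigma/2}$. By (3), so is $-\partial_kR_C$, which suffices.

*Case 2: the hazard rate is not nondecreasing.* There is $p_0\in(0,1)$ with $(1-p_0)Y''(p_0)/Y'(p_0)>1$. For small $\nu>0$, give $C$ mass $1-2\nu$ and homes uniform on $[0,\nu]$. Give each of $A$ and $B$ mass $\nu$ and homes uniform on $[0,\nu^2]$. Put $s_A^*=s_B^*=s_C^*+p_0\nu$, and take $\varepsilon\le\nu^2$. Then (A2) holds, and $\iota_A=\iota_B=0$ on $S$.

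Uniformly over $S$ and over locations $t$ in $A$ or $B$,
$$f_C(t-\sigma)=1/\nu,\qquad G(t)=p_0+O(\nu),\qquad n_C\mu_C(t)=1-p_0+O(\nu).$$
Under logarithmic utility, (8) and (9) hold with equality and $\lambda=1/2$. Hence
$$\partial_\sigma\big(\mathrm e^{\theta\sigma}\psi_C\big)=\tfrac12\mathrm e^{\theta\sigma}Y'\left[\frac1\nu\Big(1-n_C\mu_C\frac{Y''}{Y'}\Big)+\big(\theta-\tfrac12\big)\mu_C\right].$$
This is negative for small $\nu$. Integrating over the locations of $k$ completes the proof. ∎

**Proposition 5**

*Proof.* Take a profitable cut $z$ from Lemma 4. Choose balanced transfers, negative on $Z$ and positive on $L$, small enough that the following hold.

- Each $j\in Z$ still strictly gains at $s^0=(z,s_L^*)$, and $e_j(z_j)-T_j<e_j(s_j^*)$.
- The interval $x_j(S)$, enlarged by $|T_j|$ on each side, lies in $(0,\infty)$, and (A1) holds with $\rho_j$ computed on the enlarged interval.

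For $j\in L$, the transfer and the cut together raise consumption by
$$\Delta(\sigma)=T_j+R_j(\sigma,s^0_{-j})-R_j(\sigma,s^*_{-j})>0 .$$
By Proposition 1, $\mathrm e^{\Lambda_j\sigma}\Delta(\sigma)$ is nondecreasing. The proof of Lemma 3 uses only this monotonicity, nonnegativity of $\Delta$, and the lower bound on $(1/u')'$. So (10) holds in the game with transfers, and each outsider strictly gains at $s^0$.

Steps 1–3 of the proof of Theorem 1 now apply with $\omega_j+T_j$ in place of $\omega_j$. Take $\eta$ small enough that also $e_j(s_j^*+\eta)-T_j<e_j(s_j^*)$ for all $j\in L$. ∎

**Proposition 6**

*Proof.* (a) Let $\ell<\min_{k\in Z}(\underline q_k+s_k)$ be the household's status quo quality. Then the worst status quo location lies in $L$, and $\underline\ell(s)>\underline\ell(s^*)$.

If $\ell<\underline\ell(s)$, the new worst location is better than $\ell$ and costs only $P_0$, so the household gains. Otherwise, equation (1) up to $\ell$ is the same at $s$ as at $(s_Z^*,s_L)$. Lemma 2(a) then gives $P(\ell;s)<P(\ell;s^*)$, and the household gains by (2).

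(b) Suppose not. By continuity in income, $U(y;s)\ge U(y;s^*)$ for all $y$. The poorest household obtains $\underline\ell+v(c_0)$, so $\underline\ell(s)\ge\underline\ell(s^*)$.

Let income $y$ occupy $\ell=q+s_j$ at $s$, where $q>\underline q_j$. By (2),
$$\ell+v(y-P(\ell;s))=U(y;s)\ge U(y;s^*)\ge\ell+v(y-P(\ell;s^*)),$$
where the last expression is read as $-\infty$ if the location is unaffordable. Together with Lemma 2(a), this gives
$$P(\ell;s)\le P(\ell;s^*)<P(\ell;s_j,s^*_{-j}).$$
Integrating over $q$ yields $\Pi_j(s)<\Pi_j(s_j,s^*_{-j})\le\Pi_j^*$, a contradiction. ∎
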